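# A Simpler Beyond-Worst-Case Analysis of Greedy k-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy k-means++ draws $\ell$ candidates in each iteration and keeps the one that lowers the clustering cost most. For $\ell=\ln k+\Theta(1)$, Chen et al. [2025] bounded its expected approximation ratio by $O((\ln\ln k)^2)$ on balanced, well-separated instances with exponentially decaying clusters. We give a short, self-contained proof of this theorem. By charging cost to iterations instead of clusters, it avoids Chernoff–Hoeffding bounds, independence between seeds, and any division of the run into phases. It also treats a case that the original argument omits, in which the greedy rule prefers a cluster that already has a seed. The resulting ratio is $O((\ln\ell)^2)$ for all $\ell$ from $2$ up to a small power of $k$.

## 1 Introduction

The k-means problem asks for $k$ centers that minimize the sum of squared distances from the data points to their nearest centers. It is usually attacked with the heuristic of Lloyd [1982], which needs good initial centers, or seeds. The k-means++ algorithm [Arthur and Vassilvitskii, 2007] draws each seed with probability proportional to its current cost, and is $O(\ln k)$-approximate in expectation.

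Scikit-learn [Pedregosa et al., 2011] implements a greedy variant, which keeps the best of $\ell\approx\ln k+2$ such draws. In the worst case this variant is inferior: its ratio is $\Omega(\ell\log k)$ [Bhattacharya et al., 2020], and in fact close to $\ell^3\log^3k$ [Grunau et al., 2023]. To explain its practical success, Chen et al. [2025] introduced the class of *EWW* point sets. Their main theorem states that greedy k-means++ is $O((\ln\ln k)^2)$-approximate on this class. We know of no other proof of that theorem.

### 1.1 Our Results and Contributions

**Theoretical challenge.** Chen et al. estimate the cost of each cluster by treating the candidates drawn from it as nearly uniform. They split the run into two phases, apply Hoeffding's inequality to the clusters covered in the first, and argue that every iteration of both phases covers a new cluster with high probability. They then repeat the argument for sub-exponential clusters.

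The proof of their Lemma 3 also asserts that a candidate near the center of an uncovered cluster always beats one near the center of a covered cluster. This is false in general, because a candidate also lowers the cost of *other* clusters. Take spherically symmetric clusters of unit mass and unit variance centered at $\mu_i=(d/\sqrt2)e_i\in\mathbb R^k$, with a single seed $\mu_1$. Adding the nearby point $\mu_1-e_1$ saves at least $(k-1)(\sqrt2d-1)$, while adding $\mu_2$ saves only $O(d^2+d\sqrt k)$. The covered candidate therefore wins when $d=k^\theta$ with $\theta<1$.

**Main theoretical result.** We prove the ratio $O((\ln\ell)^2)$ for $2\le\ell\le k^{\theta/7}$, where $\theta>0$ is the separation exponent. One argument covers every $\theta$, sub-exponential tails, unequal sizes and unequal distances, with no symmetry assumption. Taking $\ell=\ln k+\Theta(1)$ gives Theorem 1 of Chen et al. and its general form, their Theorem 5. Taking $\ell=2$ gives a constant ratio, which answers their question about a constant number of candidates.

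**Analysis overview.** Two observations replace the original argument.

1. Whatever the current seeds are, the distance from a candidate to its own cluster center has an exponential tail. So in every iteration even the worst candidate has expected squared distance $O((\ln\ell)^2)$.
2. Suppose the covered clusters cost $H$, and $u$ clusters at distance about $d$ remain uncovered. Two candidates both miss the uncovered clusters with probability about $(H/(H+ud^2))^2$. These terms sum over $u$ to at most $H/d^2$. This is linear in $H$, so only the expectation of $H$ is needed.

Lemmas 1–3 carry this out, and they would finish the proof if the assertion above were true. Lemma 4 handles the omitted case.

### 1.2 Other Related Work

The model and the concentration balls are due to Chen et al. [2025]. Covered clusters and the averaged triangle inequality in Lemma 1 come from Arthur and Vassilvitskii [2007], and the count of wasted iterations follows Dasgupta [2013]. A convergent sum like that of Lemma 3 appears in the lower bound of Bhattacharya et al. [2020]. Claim 2 combines backwards analysis [Seidel, 1993] with the first-moment bound for longest increasing subsequences [Hammersley, 1972].

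Bamas et al. [2024] analyze $D^\alpha$ seeding under moment and balance conditions. They also give instances on which it has a constant ratio while greedy seeding with growing $\ell$ does not. Reddy [2026] determines the exact worst-case ratio of k-means++. Our proofs invoke no result from any of these works.

### 1.3 Organization

Section 2 defines the algorithm and the instances, and Section 3 proves the main theorem. Section 4 adds the lower bound for k-means++, which completes the comparison but is not needed for the main theorem.

## 2 Preliminaries

**k-Means Clustering.** The input $X\subseteq\mathbb R^m$ carries a finite measure, and $|Y|$ denotes the mass of $Y\subseteq X$. This covers both continuous distributions and finite sets, for which the integrals below are sums. Let
$$\varphi(x,S)=\min_{s\in S}\|x-s\|^2,\qquad \varphi(Y,S)=\int_Y\varphi(x,S)\,dx,\qquad \mathsf{OPT}=\min_{S\text{ of size }k}\varphi(X,S).$$
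The optimal clusters are $C_1,\dots,C_k$, with centroids $\mu_1,\dots,\mu_k$. For $x\in C_i$ put $r(x)=\|x-\mu_i\|$. We write $S+x$ for $S\cup\{x\}$.

**Algorithm 1** (Greedy k-means++). Start with $S_0=\emptyset$. For $t=1,\dots,k$:

1. Draw $\ell$ independent candidates with density $p_t$, where $p_1=1/|X|$ and $p_t(x)=\varphi(x,S_{t-1})/\varphi(X,S_{t-1})$ for $t\ge2$.
2. Let $s_t$ be a candidate $x$ minimizing $\varphi(X,S_{t-1}+x)$, with ties broken arbitrarily. Set $S_t=S_{t-1}+s_t$.

The output is $S_k$. The case $\ell=1$ is k-means++.

Rescaling mass and length changes neither the algorithm nor its ratio, so we normalize to
$$|X|=\mathsf{OPT}=k.$$
We call $X$ an *EWW point set* if the following hold for constants $\lambda\ge1$ and $\theta>0$.

- *Exponentially Distributed:* $\int_{C_i}e^{r(x)/\lambda}\,dx\le\lambda|C_i|$ for all $i$.
- *Well Separable:* $d:=\min_{i\ne j}\|\mu_i-\mu_j\|\ge k^\theta/\lambda$.
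- *Well Spread:* $1/\lambda\le|C_i|\le\lambda$ and $\|\mu_i-\mu_j\|\le\lambda d$ for all $i,j$.

This includes both definitions of Chen et al. In their main text, $r$ is exponential with mean $b$, and our unit of length is $\sqrt2\,b$. In their Appendix C, $r$ is sub-exponential with bounded parameters and exceeds a positive constant with constant probability, so normalizing changes lengths by a bounded factor.

As in their work, $k$ is sufficiently large. We write $F\lesssim G$ if $F\le cG$ for a constant $c$ depending only on $\lambda$ and $\theta$. The triangle inequality and $\int_{C_i}r^2\lesssim1$ give the following.

**Observation 1.** *If $s\in C_i$, then $\varphi(C_i,\{s\})\lesssim1+r(s)^2$. For any $s\in X$, we have $\varphi(C_i,\{s\})\lesssim d^2+r(s)^2$.*

## 3 Approximation Guarantee of Greedy k-Means++

**Theorem 1.** *For every EWW point set and $2\le\ell\le k^{\theta/7}$, greedy k-means++ satisfies*
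$$\mathbb E[\varphi(X,S_k)]\lesssim(\ln\ell)^2\cdot\mathsf{OPT}.$$
*In particular, its expected approximation ratio is $O((\ln\ln k)^2)$ when $\ell=\ln k+\Theta(1)$.*

**Proof Outline.** A cluster is *covered* once it contains a seed. An iteration is *wasted* if its seed lies in an already covered cluster. Let $W$ be the number of wasted iterations, which equals the number of clusters left uncovered at the end. Put
$$R=\sum_{t=1}^k\bigl(1+r(s_t)^2\bigr).$$
By Observation 1, the covered clusters have total cost $O(R)$ at every moment. At the end, serve the $W\le k$ uncovered clusters from the seed of smallest $r$, which has $r^2\le R/k$. This gives
$$\varphi(X,S_k)\lesssim R+d^2W.\tag{1}$$
It remains to bound $\mathbb E[R]$ and $\mathbb E[W]$. Probabilities concerning a single iteration are always conditioned on the history before it.

**Definition 1** (Concentration Ball). Let $\delta=d^{1/10}$. The *ball* of $C_i$ is $B_i=\{x\in C_i:r(x)\le\delta\}$, and it is called covered when $C_i$ is. Let $\mathcal A$ be the event that some candidate of some iteration lies outside the balls. An iteration is *clean* if all candidates of all earlier iterations lie in the balls.

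**Lemma 1.** *For $1\le\ell\le k^{\theta/7}$, we have $\mathbb E[R]\lesssim k(\ln2\ell)^2$ and $\Pr[\mathcal A]\lesssim d^{-2}$.*

*Proof.* Let $t\ge2$ and $S=S_{t-1}$. For $x,z\in C_i$, the triangle inequality gives $\varphi(x,S)\le3(\varphi(z,S)+r(z)^2+r(x)^2)$. Averaging over $z\in C_i$ yields
$$\varphi(x,S)\lesssim\varphi(C_i,S)+1+r(x)^2.$$
Multiply by $e^{r(x)/(2\lambda)}$, integrate over $C_i$, and sum over $i$. Since $(1+r^2)e^{r/(2\lambda)}\lesssim e^{r/\lambda}$ and $\varphi(X,S)\ge\mathsf{OPT}=k$,
$$\int_X\varphi(x,S)\,e^{r(x)/(2\lambda)}\,dx\lesssim\varphi(X,S)+k\le2\varphi(X,S).$$
Thus each candidate satisfies $\mathbb E[e^{r/(2\lambda)}]\lesssim1$. For $t=1$ this is immediate. By Markov's inequality and a union bound, in every iteration
$$\Pr[\text{some candidate has }r>h]\lesssim\ell\,e^{-h/(2\lambda)}.\tag{2}$$
With $h_0=2\lambda\ln\ell$, it follows that
$$\mathbb E[r(s_t)^2]\lesssim h_0^2+\int_{h_0}^\infty h\,\ell\,e^{-h/(2\lambda)}\,dh\lesssim(\ln2\ell)^2.$$
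Taking $h=\delta$ in (2) gives $\Pr[\mathcal A]\lesssim k\ell\,e^{-\delta/(2\lambda)}\lesssim d^{-2}$, because $k\ell$ is at most polynomial in $d$. ∎

The *gain* of a point $x$ over a nonempty set $S$ is
$$g(x\mid S)=\varphi(X,S)-\varphi(X,S+x)=\int_X\bigl(\varphi(z,S)-\|z-x\|^2\bigr)_+\,dz.$$
It can only decrease as $S$ grows. Put $\gamma=d^2/(4\lambda)$ and $u_t=k-t+1$.

**Lemma 2.** *At the start of a clean iteration $t$:*

*(2a) If $t\ge2$, every point of an uncovered ball has gain at least $\gamma$ over $S_{t-1}$, and the uncovered clusters have total cost at least $\gamma u_t$.*

*(2b) We have $p_t\lesssim1/u_t$ on all balls and $p_t\lesssim\delta^2/(d^2u_t)$ on covered balls. If $x$ and $y$ lie in the same uncovered ball, then $p_t(y)\lesssim p_t(x)$.*

*Proof.* The case $t=1$ is trivial. For $t\ge2$, the distance to $S_{t-1}$ is at most $2\delta$ on covered balls, and lies in $[d-2\delta,\lambda d+2\delta]$ on uncovered balls. Markov's inequality gives $|B_i|\ge1/(2\lambda)$. So a point of an uncovered ball $B_i$ saves at least
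$$|B_i|\bigl((d-2\delta)^2-(2\delta)^2\bigr)\ge\gamma$$
on $B_i$ alone. In particular, $C_i$ costs at least $\gamma$. At least $u_t$ clusters are uncovered, which proves (2a). The distance bounds and $\varphi(X,S_{t-1})\ge\gamma u_t$ give (2b). ∎

Call $x$ a *decoy* in iteration $t$ if it lies in a covered ball and $g(x\mid S_{t-1})\ge\gamma$. Let $W_1$ count the clean iterations whose candidates all lie in covered clusters, and let $W_2$ count the clean iterations that select a decoy. Outside $\mathcal A$, (2a) shows that every wasted iteration is of one of these two kinds. Hence
$$W\le k\,\mathbf 1_{\mathcal A}+W_1+W_2.\tag{3}$$

**Lemma 3.** *If $\ell\ge2$, then $\mathbb E[W_1]\lesssim\mathbb E[R]/d^2$.*

*Proof.* Let $H_t$ be the cost of the covered clusters at the start of iteration $t$, and let $H=\max_tH_t\lesssim R$. By (2a), iteration $t$ counts toward $W_1$ with probability at most $(H_t/(H_t+\gamma u_t))^2$. Along every run, these bounds sum to at most
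$$\sum_{u=1}^k\Bigl(\frac H{H+\gamma u}\Bigr)^2\le\int_0^\infty\Bigl(\frac H{H+\gamma u}\Bigr)^2du=\frac H\gamma.$$
Taking expectations proves the lemma. ∎

**Lemma 4.** *If $\ell\le k^{\theta/7}$, then $\mathbb E[W_2]\lesssim k/d^2$.*

*Proof.* Call $x$ *sensitive* for a possibly empty set $S$ if $x$ lies in a ball and
$$g(x\mid S+y)\ge\gamma\quad\text{for some }y\text{ with }\|x-y\|\le2\delta.$$
Such a point is also sensitive for every subset of $S$. Let $N$ count the clean iterations $t$ in which $s_t$ is sensitive for $S_{t-1}$. Let $D$ be the set of points that are decoys in some clean iteration. We charge decoys to sensitive seeds, and then show that sensitive seeds are rare.

**Claim 1.** $\mathbb E[|D|]\lesssim\mathbb E[N]$.

Fix a clean iteration $t$ and let $S=S_{t-1}$. The seed has density $\pi(x)=p_t(x)w(x)$, where
$$w(x)=\sum_{j=1}^\ell\Pr[\text{candidate }j\text{ is selected}\mid\text{candidate }j\text{ equals }x]\le\ell.$$
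Let $\pi^*$ equal $\pi$ on the points sensitive for $S$, and $0$ elsewhere. Let $P$ be the set of pairs $(x,y)$ in a common uncovered ball with $g(x\mid S+y)\ge\gamma$. For such a pair $x$ is sensitive, and there are two cases.

- If $\varphi(X,S+y)\le\varphi(X,S+x)$, then $g(y\mid S+x)\ge g(x\mid S+y)\ge\gamma$. So $y$ is sensitive too, and $\pi(y)=\pi^*(y)$.
- Otherwise, replacing a winning candidate $y$ by $x$ makes $x$ the unique winner. So $w(y)\le w(x)$, and (2b) gives $\pi(y)\lesssim\pi(x)=\pi^*(x)$.

Each ball has mass at most $\lambda$, so
$$\iint_P\pi(y)\,dx\,dy\lesssim\iint_P\bigl(\pi^*(x)+\pi^*(y)\bigr)\,dx\,dy\le2\lambda\Pr[s_t\text{ is sensitive for }S].$$
The left side is the expected mass of $\{x:(x,s_t)\in P\}$. Since gains only decrease, every $x\in D$ belongs to this set for the iteration $t$ that first covered its cluster. Summing over clean iterations proves the claim.

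**Claim 2.** $\mathbb E[N]\lesssim k\sqrt{(\ell\ln k)\,\delta/d}$.

First, in any list of points from the balls, at most $M=O(k\delta/d)$ entries are sensitive for the set of the other entries. To see this, let $V_x$ consist of the points of $X$ strictly closer to the entry $x$ than to all other entries. If $x$ is sensitive with witness $y$, only points of $V_x$ contribute to its gain, so
$$\gamma\le\int_{V_x}\bigl(\|z-y\|^2-\|z-x\|^2\bigr)_+\,dz\lesssim\delta\int_{V_x}\bigl(d+r(z)\bigr)\,dz.$$
The sets $V_x$ are disjoint and $\int_X(d+r)\lesssim kd$, which gives the bound $M$.

Call $(x_1,\dots,x_L)$ a *chain* if each $x_j$ is sensitive for $\{x_1,\dots,x_{j-1}\}$. At most $M^L$ of the $L!$ orderings of any $L$-tuple are chains: there are at most $M$ choices for the last entry, then at most $M$ for the one before it, and so on. By symmetry, the chains have measure at most $(kM)^L/L!$ in $X^L$.

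If $N\ge L$, the seeds of some clean iterations $t_1<\dots<t_L$ form a chain. By (2b), the seed of a clean iteration $t$ has conditional density at most $a_t=c\ell/u_t$ on the balls, for a constant $c$. Put $a=\sum_ta_t\lesssim\ell\ln k$. Take a union bound over $t_1,\dots,t_L$, and integrate out $s_{t_L},\dots,s_{t_1}$ in that order:
$$\Pr[N\ge L]\le\frac{(kM)^L}{L!}\sum_{t_1<\dots<t_L}a_{t_1}\cdots a_{t_L}\le\frac{(kMa)^L}{(L!)^2}\le\Bigl(\frac{e^2kMa}{L^2}\Bigr)^L.$$
Hence $\Pr[N\ge L]\le\min\{1,e^2kMa/L^2\}$. Summing over $L\ge1$ gives $\mathbb E[N]\le2e\sqrt{kMa}$, which proves the claim.

Finally, by (2b), a clean iteration $t$ selects a decoy with probability at most $O(\ell\delta^2/(d^2u_t))$ times the mass of its decoys. That mass is at most $|D|$. Summing over $t$ and applying both claims,
$$\mathbb E[W_2]\lesssim\frac{\delta^2\,\ell\ln k}{d^2}\,\mathbb E[|D|]\lesssim\frac k{d^2}\cdot\frac{(\ell\ln k)^{3/2}}{d^{1/4}}\lesssim\frac k{d^2},$$
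since $\ell\ln k\le k^{\theta/7}\ln k\lesssim d^{1/6}$. ∎

*Proof of Theorem 1.* By (3) and Lemmas 1, 3 and 4, we have $d^2\,\mathbb E[W]\lesssim k+\mathbb E[R]$. Then (1) and Lemma 1 give
$$\mathbb E[\varphi(X,S_k)]\lesssim k+\mathbb E[R]\lesssim k(\ln\ell)^2=(\ln\ell)^2\cdot\mathsf{OPT}.\qquad∎$$

## 4 Approximation Lower Bound of k-Means++

The next statement is Theorem 2 of Chen et al. [2025]. We follow their harmonic-sum argument.

**Theorem 2.** *For every EWW point set with $\theta\in(0,1/2]$, k-means++ satisfies $\mathbb E[\varphi(X,S_k)]\gtrsim\ln k\cdot\mathsf{OPT}$.*

*Proof.* Let $q_t$ be the conditional probability that iteration $t$ is wasted, so that $\mathbb E[W]=\mathbb E[\sum_tq_t]$. Put $\Delta=k\ln k/d^2\le k^{1-\theta}$.

Consider a run outside $\mathcal A$ with $W\le\Delta$, and an iteration with $k^{1-\theta}\le u_t\le k^{1-\theta/2}$. At most $u_t+W\le2u_t$ clusters are uncovered, and they cost $O(u_td^2)$ by Observation 1. At most $W$ clusters hold several seeds, so all but $o(k)$ clusters hold exactly one.

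If $s$ is the only seed in $C_i$, then $s$ serves all of $B_i$. As $\mu_i$ is the centroid, $C_i$ costs at least
$$\varphi(C_i,\{s\})-\int_{C_i\setminus B_i}4r^2\ \ge\ \int_{C_i}r^2-o(1).$$
The covered clusters therefore cost at least $\mathsf{OPT}-o(k)\ge k/2$. Since $u_td^2\ge k$, we get $q_t\gtrsim k/(u_td^2)$. Summing over these iterations gives $\sum_tq_t\gtrsim\Delta$.

Thus $W+\sum_tq_t\gtrsim\Delta$ on every run outside $\mathcal A$, and Lemma 1 yields $\mathbb E[W]\gtrsim\Delta$. Outside $\mathcal A$, each cluster left uncovered costs at least $\gamma$, as in Lemma 2. Hence
$$\mathbb E[\varphi(X,S_k)]\ge\gamma\bigl(\mathbb E[W]-k\Pr[\mathcal A]\bigr)\gtrsim k\ln k.\qquad∎$$

## 5 Conclusions

On EWW point sets, a second candidate turns the harmonic sum behind the $\ln k$ ratio of k-means++ into a convergent one. The remaining factor $(\ln\ell)^2$ enters only through Lemma 1, which allows the greedy rule to select the candidate farthest from its cluster center. We do not determine whether this factor is tight.
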